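# The Gaussian Mechanism Is Not Universal for Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-concentrated differential privacy (zCDP) is modeled on the Gaussian mechanism, and zCDP algorithms are typically adaptive compositions of Gaussian and pure differentially private steps. We show that such compositions do not capture zCDP. For every fixed $\rho$, some $\rho$-zCDP mechanisms on $n$ records can be approximated by compositions only with a privacy budget of $\Omega(\log^{1/3} n)$. For small $\rho$ the gap is polynomial: we give a learning problem that takes $\tilde O(\rho^{-1/2})$ samples under $\rho$-zCDP, and $\Omega(\rho^{-3/5})$ samples for every composition with budget $\rho$. The lower bounds allow any number of steps, queries of any dimension, and unlimited computation. Conversely, scalar Gaussian queries simulate every $\rho$-zCDP mechanism, to constant accuracy on every dataset, with budget $O((\rho\log n)^{2/3}+\rho\log^2 n)$. The overhead of composition is thus polylogarithmic in $n$ and polynomial in $1/\rho$, and both losses are unavoidable.

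## 1 Introduction

Private learning algorithms are usually assembled from a few standard parts. Gradients and other statistics are released with Gaussian noise, and discrete choices are made by pure differentially private (DP) procedures such as the exponential mechanism [5, 15]. The costs of the steps are then added up. Concentrated differential privacy [3, 6] was designed for this style of analysis. Its definition, however, constrains only the distribution of the final output, and says nothing about how that output is produced.

Steinke [16] asked whether the list of parts can be shortened: can adaptive Gaussian queries of low sensitivity replace the exponential mechanism? Leeman and Manurangsi [11] showed that for selection they can, up to lower-order factors, and asked about exponential mechanisms with infinite range. These questions concern particular mechanisms. We consider the general one:

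> Can every $\rho$-zCDP mechanism be simulated by adaptive Gaussian queries with a total budget comparable to $\rho$?

A positive answer would give zCDP a normal form, and lower bounds would only have to be proved against Gaussian noise. The answer is indeed positive on any single pair of neighboring datasets (Section 2.2). We show that in general it is negative, even when arbitrary pure DP steps are also allowed.

**Our Contributions.** Let $G(\rho,n)$ be the budget that compositions of Gaussian and pure DP steps need in order to simulate every $\rho$-zCDP mechanism on $n$ records within total variation distance $1/2$.

Our first result (Section 3) is that no function of $\rho$ alone bounds this budget. For every $\rho\in(0,1]$ and all large $n$,
$$G(\rho,n)=\Omega\big((\rho^2\log n)^{1/3}\big).$$
The hard mechanism is simple. It picks one sum from a fixed family at random and publishes a noisy copy of it. For the lower bound, we reveal the transcript of a composed algorithm in continuous time. If the algorithm ends with one correct answer, then many correct answers must have been likely at some point along the way. This list of answers survives a change of one record, and a counting argument shows that this is impossible.

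Our second result (Section 4) is a polynomial gap on small datasets:
$$G(\rho,n)=\tilde\Omega(\rho^{4/5})\quad\text{for some } n=\tilde O(\rho^{-1/2}).$$
This rules out simulation with an overhead polylogarithmic in $n$ and $1/\rho$. It also separates sample complexities for i.i.d. data. To our knowledge, these are the first separations between zCDP and unrestricted compositions of Gaussian and pure DP steps.

Finally, we show (Section 5) that both gaps have the right form:
$$G(\rho,n)=O\big((\rho\log n)^{2/3}+\rho\log^2 n\big).$$
The simulation uses only scalar Gaussian queries. The exponents in the upper and lower bounds do not match, and the simulation is not computationally efficient.

### 1.1 Related Work

**Low-Sensitivity Queries as a Primitive.** For selection among $k$ candidates, Steinke [16] obtains error $O(\log^{3/2}k/\sqrt\rho)$ from Gaussian queries. Leeman and Manurangsi [11] improve this to $O(\log k\,(\log\log k)^{11}/\sqrt\rho)$. Asi et al. [1] study selection through federated interfaces. Our simulation borrows the binary search of [16], and the idea from [11] that random thinning isolates the best candidate. Our lower bounds do not apply to selection, which has a pure DP solution.

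**Separations Between Privacy Notions.** Bun and Steinke [3] separate zCDP from pure and approximate DP, with the Gaussian mechanism witnessing the first separation. Our hard mechanisms use the fact that zCDP discounts a rare leak by the logarithm of its rarity. The weakness of this discount is one motivation for truncated CDP [2].

**Techniques.** Revealing a random vector through a Brownian path is the idea behind stochastic localization [7], and it appears in privacy as noise reduction [17]. The last step of our lower bound is a packing argument [10] applied to a posterior distribution. The simulation uses the Poisson functional representation [12], which Liu et al. [14] apply to compress private mechanisms. It also uses a union bound over deletions as in [9], and a query based on large stable subsets as in [13].

## 2 Preliminaries

Section 2.1 collects standard facts about privacy, and Section 2.2 defines the class of algorithms that we study.

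**Notation.** A dataset is an element of $\mathcal X^n$, where $\mathcal X$ is finite. We write $d_H$ for Hamming distance, and call two datasets neighbors if their distance is at most 1. The Rényi divergence of order $\alpha>1$ is $D_\alpha(P\|P')=\frac1{\alpha-1}\ln \mathbb E_P[(dP/dP')^{\alpha-1}]$. We write $d_\infty(P,P')$ for the least $\varepsilon$ such that $e^{-\varepsilon}P'\le P\le e^{\varepsilon}P'$. Output spaces are standard Borel. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Background on Differential Privacy

**Definition 2.1** (Pure DP [5] and zCDP [3]). A mechanism $M$ is $\varepsilon$-DP if $d_\infty(M(x),M(x'))\le\varepsilon$ for all neighbors $x,x'$. It is $\rho$-zCDP if $D_\alpha(M(x)\|M(x'))\le\alpha\rho$ for all neighbors and all $\alpha>1$.

**Lemma 2.2** (Standard facts, see [3]).

1. $D_\alpha(\mathcal N(q,I)\|\mathcal N(q',I))=\alpha\|q-q'\|_2^2/2$.
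2. If $d_\infty(P,P')\le\varepsilon$, then $D_\alpha(P\|P')\le\min\{\varepsilon,\alpha\varepsilon^2/2\}$.
3. If $M$ is $\rho$-zCDP and $d_H(x,x')\le r$, then $D_\alpha(M(x)\|M(x'))\le\alpha\rho r^2$.
4. If $D_\alpha(P\|P')\le\alpha b$ for all $\alpha>1$, then for every event $E$ and every $a>0$,
$$P(E)^2\le e^{2b}P'(E)\qquad\text{and}\qquad P\Big[\ln\frac{dP}{dP'}>b+2\sqrt{ab}\Big]\le e^{-a}.$$

The two inequalities in Item 4 follow from the Cauchy–Schwarz inequality and from Markov's inequality, respectively.

### 2.2 Composed Algorithms

**Definition 2.3** (Composed algorithm). A composed algorithm runs for a fixed finite number of steps and outputs a function of their answers. Each step is chosen as a measurable function of the earlier answers, and has one of two types.

- A *Gaussian step* specifies any $q:\mathcal X^n\to\mathbb R^d$ and receives $q(x)+\mathcal N(0,I_d)$. Its *length* on a pair $(x,x')$ is $\|q(x)-q(x')\|_2$.
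- A *pure step* specifies any pure DP mechanism $A$ with values in $[0,1]$ and receives a sample of $A(x)$. Its length on $(x,x')$ is $d_\infty(A(x),A(x'))$.

The *cost* of a pair $(x,x')$ is the supremum, over all sequences of answers, of half the sum of the squared lengths. The algorithm has *budget* $B$ if every pair of neighbors has cost at most $B$.

Any standard Borel range can be encoded in $[0,1]$, so all pure DP mechanisms are available. Internal coins are pure steps of length zero. A sensitivity-1 query with noise $\mathcal N(0,\sigma^2)$ contributes at most $1/(2\sigma^2)$ to the cost, so the definition contains the model of [11, 16]. Since each pair of neighbors is charged separately, it also contains parallel composition.

**Lemma 2.4** (Composition, cf. [8]). If $(x,x')$ has cost at most $b$, then the laws of the answer sequence on $x$ and $x'$ satisfy $D_\alpha\le\alpha b$ for all $\alpha>1$. If the algorithm has budget $B$ and $d_H(x,x')\le s$, then $(x,x')$ has cost at most $s^2B$.

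*Proof.* Let $\Lambda_j$ be the log-likelihood ratio of step $j$, and $l_j$ its length. By Items 1 and 2 of Lemma 2.2, the process $\exp\big((\alpha-1)\sum_{i\le j}(\Lambda_i-\alpha l_i^2/2)\big)$ is a supermartingale on input $x$. This gives the first claim. Both lengths satisfy the triangle inequality, so the second claim follows from Minkowski's inequality. ∎

An algorithm *$\gamma$-simulates* $M$ if, on every dataset $x$, its output is within total variation distance $\gamma$ of $M(x)$. We define $G(\rho,n)$ as the infimum of all $B$ such that every $\rho$-zCDP mechanism on $n$ records, over any finite $\mathcal X$, is $\frac12$-simulated by a composed algorithm with budget $B$.

**Remark on Two Datasets.** No separation is visible on one pair of neighbors. If $M$ is $\rho$-zCDP, Hölder's inequality shows that $\sqrt{-\ln\Pr[M(x)\in E]}$ has sensitivity at most $\sqrt\rho$ for every non-null event $E$. The map $a\mapsto\Phi^{-1}(e^{-a^2})$ is Lipschitz on $[\sqrt{\ln2},\infty)$, where $\Phi$ is the normal distribution function. Applying this to $E$ and its complement shows that $M$ is $O(\sqrt\rho)$-Gaussian DP. On any fixed pair of neighbors, $M$ is therefore a post-processing of one Gaussian step of cost $O(\rho)$ [4].

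## 3 An Unbounded Gap at Fixed Privacy

We describe a task that is easy under zCDP and hard for composed algorithms. The deferred proofs appear in Appendix A.

**The Block-Sum Task.** Fix integers $t\ge2$ and $Q\ge t^{20}$, and put
$$N=Q^t,\qquad \lambda=\ln Q.$$
A *block* is a subset $\pi\subset[N]$ of size $t$. A *table* $u$ holds a vector $u_\pi=(u_{\pi,y})_{y\in\pi}\in\mathbb Z_Q^\pi$ for every block $\pi$. Let $\mathcal U$ be the set of tables. Two tables are *adjacent* if they agree on all blocks except at most one. For $y\in[N]$, define
$$\chi_y(u)=\sum_{\pi\ni y}u_{\pi,y}\pmod Q.$$
The task is to output a pair $(y,z)\in[N]\times\mathbb Z_Q$. The output is *correct* if $z=\chi_y(u)$. The algorithm is free to choose $y$.

Changing one block affects only $t$ of the $N$ sums, which makes the task easy under zCDP. On the other hand, *any* $t$ sums can be reset to arbitrary values by changing one block, which makes it hard for composed algorithms.

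> **Algorithm 1** Noisy Random Sum
>
> **Input:** Table $u$.
> 1. Let $\varepsilon=\ln(100Q)$ and draw $y$ uniformly from $[N]$.
> 2. Draw $z\in\mathbb Z_Q$ with probability proportional to $\exp(\varepsilon\cdot\mathbf 1[z=\chi_y(u)])$.
> 3. Output $(y,z)$.

Algorithm 1 is correct with probability at least $100/101$. Its privacy follows from the next lemma.

**Lemma 3.1** (Rare leaks). Let $P,P'$ be laws of $(y,z)$ with the same marginal of $y$, and with conditional laws $P_y,P'_y$. Let $0\le\varepsilon_1\le\varepsilon_2$ and $p\in(0,1)$. Suppose that $d_\infty(P_y,P_y')\le\varepsilon_2$ for all $y$, and that $d_\infty(P_y,P'_y)\le\varepsilon_1$ outside a set of probability at most $p$. Then for all $\alpha>1$,
$$D_\alpha(P\|P')\le\alpha\Big(\frac{\varepsilon_1^2}2+\frac{2\varepsilon_2^2}{\ln(1/p)}\Big).$$

Store each block in its own record, and take $\varepsilon_1=0$, $\varepsilon_2=\varepsilon\le2\lambda$ and $p=t/N$. Since $\ln(N/t)\ge t\lambda/2$, Algorithm 1 is $(16\lambda/t)$-zCDP.

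**The Lower Bound.** Composed algorithms cannot gain this factor of $t$. We state the bound for an arbitrary encoding of tables as datasets, since Section 4 uses other encodings.

**Theorem 3.2** (Lower bound for composed algorithms). There is a constant $t_0$ such that the following holds for $t\ge t_0$ and $Q\ge t^{20}$. Let $u\mapsto x(u)$ map adjacent tables to datasets at distance at most $s$. Let $u$ be uniform in $\mathcal U$. On input $x(u)$, every composed algorithm with budget
$$B\le\frac{\lambda}{1000\,s^2}$$
is correct with probability less than $1/4$.

The proof uses only one property of composed algorithms: their output can be revealed gradually, so that what remains to be revealed is always private.

**Lemma 3.3** (Gradual release). Consider a composed algorithm with $J$ steps, run on $x(u)$. Suppose that $(x(u),x(u'))$ has cost at most $b$ whenever $u,u'$ are adjacent. Then there are a filtered space of paths $\omega$, laws $P_u$ on it, and probability vectors $h_u^v=h_u^v(\,\cdot\,;\omega)$ on $[N]\times\mathbb Z_Q$, for $v\in[0,J]$, with the following properties.

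1. Under $P_u$, each $h_u^v(o)$ is a martingale in $v$, and it is continuous on every path. It starts at the probability that the algorithm outputs $o$ on $x(u)$, and it ends in $\{0,1\}$.
2. For adjacent $u,u'$, we have $h_u^v(o)^2\le e^{8b}\,h_{u'}^v(o)$ for all $\omega$, $v$ and $o$.
3. For adjacent $u,u'$, we have $D_\alpha(P_u\|P_{u'})\le\alpha b$ for all $\alpha>1$.

For $\theta\in(0,1)$, define the list of outputs that are likely at some time:
$$L_\theta(u)=L_\theta(u;\omega)=\Big\{o:\ \max_v h_u^v(o)\ge\theta\Big\}.$$

**Lemma 3.4** (Size of the list). If $h_u^0(o)\le\theta$, then $P_u[o\in L_\theta(u)]=h_u^0(o)/\theta$. Moreover, $\mathbb E_u|L_\theta(u)|^j\le j!\,\theta^{-j}$ for every integer $j\ge1$, and hence $\mathbb E_u\exp(\theta|L_\theta(u)|/2)\le2$.

Comparing Algorithm 1 with Theorem 3.2 gives our first separation.

**Theorem 3.5** (Unbounded gap). For every $\rho\in(0,1]$ and all $n\ge n_0(\rho)$, we have $G(\rho,n)\ge c\,(\rho^2\ln n)^{1/3}$.

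*Proof.* Let $t=\lfloor(\rho^{-1}\ln n)^{1/3}\rfloor$ and $Q=\lfloor e^{\rho t/16}\rfloor$. For large $n$ we have $t\ge t_0$, $Q\ge t^{20}$ and $\rho t/32\le\lambda\le\rho t/16$. There are at most $N^t=e^{t^2\lambda}\le n$ blocks. Store one block per record and ignore the remaining records.

Algorithm 1 is then $\rho$-zCDP. Any algorithm that $\frac12$-simulates it is correct with probability at least $0.49$. By Theorem 3.2 with $s=1$, its budget exceeds $\lambda/1000\ge\rho t/32000$. ∎

## 4 A Polynomial Gap

The datasets of Section 3 are very large. We now pack the same table into polynomially many records, with each block copied to $s$ of them. The difficulty is that privacy must also hold on datasets whose copies disagree. The deferred proofs appear in Appendix B.

**The Encoding.** Let $t$ be large, and set
$$Q=t^{20},\qquad s=\lceil80t^2\lambda\rceil,\qquad m=s\,\lceil\sqrt{t\lambda}\,\rceil.$$

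**Lemma 4.1** (Placement of the copies). There are sets $\Gamma(\pi)\subset[m]$ of size $s$, one for each block, with the following property. For every $S\subset[m]$ with $|S|\le m/20$, fewer than $m$ blocks satisfy $|\Gamma(\pi)\cap S|>s/6$.

Take $\mathcal X=\mathcal U$. Record $i$ of the dataset $x(u)\in\mathcal X^m$ equals $u$ on the blocks $\pi$ with $i\in\Gamma(\pi)$, and equals zero on the other blocks. Adjacent tables give datasets at distance at most $s$.

**The Mechanism.** Let $x\in\mathcal X^m$ be arbitrary. Let $\hat u_\pi(x)$ be a most frequent value of block $\pi$ among the records in $\Gamma(\pi)$, and let $e_\pi(x)$ be the number of these records that disagree with it. With $\operatorname{clip}(a)=\min\{1,\max\{0,a\}\}$, define
$$g(x)=\operatorname{clip}\Big(2-\frac{100}m\min_u d_H(x,x(u))\Big),\qquad g_y(x)=\operatorname{clip}\Big(2-\frac6s\max_{\pi\ni y}e_\pi(x)\Big).$$
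The first factor turns the signal off far from valid encodings. The second turns it off before any relevant majority can change.

> **Algorithm 2** Robust Noisy Random Sum
>
> **Input:** Dataset $x\in\mathcal X^m$.
> 1. Let $\varepsilon=\ln(100Q)$ and draw $y$ uniformly from $[N]$.
> 2. Draw $z\in\mathbb Z_Q$ with probability proportional to $\exp\big(\varepsilon\, g(x)\,g_y(x)\,\mathbf 1[z=\chi_y(\hat u(x))]\big)$.
> 3. Output $(y,z)$.

**Lemma 4.2** (Guarantees of Algorithm 2). For large $t$, Algorithm 2 is $\rho_t$-zCDP, where $\rho_t=C\lambda/(ts^2)$. If $d_H(x,x(u))\le m/100$, its output is correct for $u$ with probability at least $0.98$.

**Theorem 4.3** (Polynomial gap). For every sufficiently small $\rho$ there is $n=O(\rho^{-1/2}\ln(1/\rho))$ such that
$$G(\rho,n)\ge\frac{c\,\rho^{4/5}}{\ln^{1/5}(1/\rho)}.$$

*Proof.* We have $\rho_t=\Theta(1/(t^5\ln t))$. Take the least $t$ with $4\rho_t\le\rho$. Then
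$$\rho=\Theta\Big(\frac\lambda{ts^2}\Big),\qquad t=\Theta\big((\rho\ln(1/\rho))^{-1/5}\big),\qquad m=\Theta\big(\rho^{-1/2}\ln(1/\rho)\big).\tag{1}$$
Let $n=m$. A $\frac12$-simulation of Algorithm 2 is correct on every $x(u)$ with probability at least $0.48$. By Theorem 3.2, its budget exceeds $\lambda/(1000s^2)=\Theta(t\rho)$. ∎

**Discussion on Sample Complexity.** The gap does not depend on worst-case data, or on having to reproduce an output distribution. Keep the parameters in (1). Let $\mathcal D_u$ be the law of $(i,x(u)_i)$ for a uniform $i\in[m]$. A learner receives i.i.d. samples from an unknown $\mathcal D_u$, and must give an output that is correct for $u$ with probability at least $2/3$. As usual, privacy is required on all inputs.

**Corollary 4.4** (Separation for learning). For every sufficiently small $\rho$, this problem has a $\rho$-zCDP learner that uses $O(\rho^{-1/2}\ln(1/\rho))$ samples. Every composed learner with budget $\rho$ needs $\Omega(\rho^{-3/5})$ samples.

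## 5 Simulation by Scalar Gaussian Queries

We now bound the gap from above. The deferred proofs appear in Appendix C.

**Theorem 5.1** (Simulation). Let $n\ge2$, $\rho\in(0,1]$ and $\gamma\in(0,1/2]$. Every $\rho$-zCDP mechanism $M$ on $\mathcal X^n$ is $\gamma$-simulated by an algorithm that uses only internal coins and scalar sensitivity-1 queries with Gaussian noise. Its budget is at most
$$C\Big(\frac{\rho\ln n}{\gamma^2}\Big)^{2/3}\ln\frac1\gamma+\frac{C\rho}\gamma\ln^2\frac n\gamma.$$

**Sampling as a Race.** Fix a symbol $*\in\mathcal X$. For $I\subset[n]$, let $x_I$ be $x$ with all records outside $I$ replaced by $*$. Let $\nu=M(*,\dots,*)$ and $p_x=dM(x)/d\nu$. By Item 3 of Lemma 2.2, these densities exist and may be taken positive.

Let $T_1<T_2<\cdots$ be a unit-rate Poisson process, and let $Z_1,Z_2,\dots$ be independent draws from $\nu$. Give index $i$ the time $\tau_i(x)=T_i/p_x(Z_i)$. The *winner* of a set of indices on $x$ is its member with the least time.

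**Lemma 5.2** (Poisson functional representation [12]). For each $x$, the points $(\tau_i(x),Z_i)$ form a Poisson process whose intensity is the product of Lebesgue measure on $(0,\infty)$ and $M(x)$. In particular, if $i^*$ is the winner of $\mathbb N$ on $x$, then $Z_{i^*}\sim M(x)$.

We give each index a random binary label and learn the label of $i^*$ one bit at a time. Each bit eliminates about half of the competitors, so the winner becomes more stable and the next bit costs less.

**Lemma 5.3** (Reading a stable bit). Let $f:\mathcal X^n\to\{-1,1\}$ and $0\le r<n$. There is a query $q_{f,r}$ of sensitivity at most 1 with the following property. If $f(x_I)=a$ for all $I$ of size $n-r$, then $q_{f,r}(x)=a(r+1)/2$.

Define $\psi(r)=2\rho r^2+3\sqrt{\rho r^3\ln n}$. Let $r_k$ be the largest $r\in\{0,\dots,n\}$ with $\psi(r)\le\gamma k/100$, and let $K$ be the first $k\ge1$ with $r_k=n$.

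> **Algorithm 3** Simulation of $M$
>
> 1. Draw $(T_i,Z_i)_{i\ge1}$ and independent uniform signs $(\ell_{i,k})_{i,k\ge1}$. Let $S_1=\mathbb N$.
> 2. For $k=1,\dots,K-1$:
>    - Define $f_k(x')=\ell_{i,k}$, where $i$ is the winner of $S_k$ on $x'$.
>    - Ask $q_{f_k,r_k}$ with noise variance $\sigma_k^2=(r_k+1)^2/(8\ln(8k^2/\gamma))$.
>    - Let $S_{k+1}$ consist of the $i\in S_k$ for which $\ell_{i,k}$ is the sign of the answer.
> 3. Output $Z_i$, where $i$ is the winner of $S_K$ on $(*,\dots,*)$.

## 6 Concluding Remarks

Compositions of Gaussian and pure DP steps are strictly weaker than zCDP. They remain private after conditioning on any part of their own execution, while a general zCDP mechanism can rely on a leak being rare. Our results show that no redesign of the queries makes up for this difference.

The exact exponents remain open. For fixed $\rho$, the budget $G(\rho,n)$ lies between $\Omega(\log^{1/3}n)$ and $O(\log^2n)$. For the dataset sizes of Theorem 4.3, it lies between $\tilde\Omega(\rho^{4/5})$ and $\tilde O(\rho^{2/3})$. The records in Section 4 are very long, and it would be useful to know whether a polynomial gap also occurs for a natural estimation problem.

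## References

1. H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, and S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
2. M. Bun, C. Dwork, G. N. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. *STOC*, 2018.
3. M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
4. J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.
5. C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
6. C. Dwork and G. N. Rothblum. Concentrated differential privacy. arXiv:1603.01887, 2016.
7. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.
8. V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
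9. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. *NeurIPS*, 2023.
10. M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
11. E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. *FORC*, 2026. arXiv:2511.06871.
12. C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
13. E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.
14. Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li. Universal exact compression of differentially private mechanisms. *NeurIPS*, 2024.
15. F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
16. T. Steinke. Open problem: Selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.
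17. J. Whitehouse, Z. S. Wu, A. Ramdas, and R. Rogers. Brownian noise reduction: Maximizing privacy subject to accuracy constraints. *NeurIPS*, 2022.

## A Proofs of Section 3

### A.1 Proof of Theorem 3.2

Suppose that the algorithm is correct with probability at least $1/4$. By Lemma 2.4, we may apply Lemma 3.3 with $b=\lambda/1000$. Set
$$\theta=\frac1{10t},\qquad\theta'=\theta^2e^{-8b}=\frac{Q^{-0.008}}{100t^2}\ge\frac{Q^{-0.11}}{100},$$
where the inequality uses $t^2\le Q^{0.1}$. By Item 2 of Lemma 3.3, adjacent tables satisfy
$$h_u^v(o)\ge\theta\ \Longrightarrow\ h_{u'}^v(o)\ge\theta',\qquad\text{and so}\qquad L_\theta(u)\subset L_{\theta'}(u').\tag{2}$$
Unless indicated otherwise, probabilities are over a uniform $u$ and $\omega\sim P_u$. We take $t_0$, and therefore $Q$, sufficiently large.

**Step 1: Correct outputs are rarely likely at the start.** Fix $y$ and a block $\pi\ni y$. For $\delta\in\mathbb Z_Q$, let $u^\delta$ be $u$ with $\delta$ added to $u_{\pi,y}$. Then $\chi_y(u)=\chi_y(u^\delta)-\delta$, and (2) gives
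$$\theta'\,\mathbf 1\big[h_u^0(y,\chi_y(u))>\theta\big]\le\frac1Q\sum_{\delta}h^0_{u^\delta}\big(y,\chi_y(u^\delta)-\delta\big).$$
Each $u^\delta$ is uniform, so the right side has expectation $Q^{-1}\,\mathbb E\sum_zh_u^0(y,z)$. Summing over $y$, the expected number of correct outputs $o$ with $h^0_u(o)>\theta$ is at most $1/(Q\theta')\le1/20$. These outputs contribute at most $1/20$ to the success probability. The other correct outputs therefore contribute at least $1/5$.

**Step 2: The list contains many correct outputs.** Let
$$Y(u)=\{y:\ (y,\chi_y(u))\in L_\theta(u)\}.$$
By Step 1 and Lemma 3.4, we have $\mathbb E|Y(u)|\ge1/(5\theta)=2t$ and $\mathbb E|Y(u)|^2\le2/\theta^2=200t^2$. The Paley–Zygmund inequality gives
$$\Pr\big[|Y(u)|\ge t\big]\ge\frac14\cdot\frac{4t^2}{200t^2}=\frac1{200}.\tag{3}$$

**Step 3: Adjacent tables are plausible and have short lists.** Let $f_u$ be the density of $P_u$ with respect to a common dominating measure. Fix adjacent $u,u'$, and consider the conditions
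$$f_u(\omega)\le Q^{t/10}f_{u'}(\omega),\qquad|L_{\theta'}(u';\omega)|\le\sqrt Q.\tag{4}$$
Each fails with $P_u$-probability at most $Q^{-2t^2}$, as we now check.

For the first, apply Item 4 of Lemma 2.2 with $a=2t^2\lambda$, and note that
$$b+2\sqrt{ab}=\frac\lambda{1000}+2\sqrt{0.002}\;t\lambda\le\frac{t\lambda}{10}.$$

For the second, Lemma 3.4 bounds the failure probability under $P_{u'}$ by $2\exp(-\theta'\sqrt Q/2)$. By Item 4 of Lemma 2.2, the failure probability under $P_u$ is at most
$$\sqrt2\,e^b\exp(-Q^{0.39}/400).$$
This is below $Q^{-2t^2}$, because $2t^2\lambda\le2Q^{0.1}\ln Q$.

Call $(u,\omega)$ *good* if $|Y(u)|\ge t$ and (4) holds for every $u'$ adjacent to $u$. There are at most $N^tQ^t=Q^{t^2+t}$ such tables $u'$. By (3) and a union bound,
$$\Pr[\text{good}]\ge\frac1{200}-2Q^{t-t^2}\ge\frac1{400}.\tag{5}$$

**Step 4: Counting.** Fix $\omega$. For each $u$ such that $(u,\omega)$ is good, let $\pi(u)$ be the block formed by the $t$ smallest elements of $Y(u)$. For each of the $Q^t$ vectors $\delta\in\mathbb Z_Q^{\pi(u)}$, map the pair $(u,\delta)$ to the table $u'$ obtained by adding $\delta$ to $u_{\pi(u)}$.

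We claim that each $u'$ has at most $Q^{t/2}$ preimages. For a preimage $(u,\delta)$, consider
$$A=\{(y,\chi_y(u)):\ y\in\pi(u)\}.$$
By (2), this is a $t$-element subset of $L_{\theta'}(u')$. By (4), that list has at most $\sqrt Q$ elements, so there are at most $Q^{t/2}$ possibilities for $A$. The set $A$ determines $\pi(u)$. Together with $u'$, it also determines $\delta_y=\chi_y(u')-\chi_y(u)$ for each $y\in\pi(u)$, and hence determines $u$. This proves the claim.

Using the first condition in (4), and then the claim, we obtain
$$Q^t\sum_{u:\,(u,\omega)\text{ good}}f_u(\omega)=\sum_{(u,\delta)}f_u(\omega)\le Q^{t/10}\,Q^{t/2}\sum_{u'\in\mathcal U}f_{u'}(\omega).$$
Integrating over $\omega$ and dividing by $Q^t|\mathcal U|$ gives $\Pr[\text{good}]\le Q^{-2t/5}$. This contradicts (5). ∎

### A.2 Proof of Lemma 3.3

Let $\xi\in\mathbb R^d$ be the answer of step $j$, with $d=1$ for a pure step. At time $j-1+w$, for $w\in[0,1]$, reveal
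$$W_w=w\xi+\beta_w,$$
where $\beta$ is an independent standard Brownian bridge in $\mathbb R^d$. Thus $W_0=0$ and $W_1=\xi$. The path $\omega$ consists of these $J$ pieces, with the natural filtration, and $P_u$ is its law on input $x(u)$. The path is a randomized function of the answers, so Item 3 follows from Lemma 2.4 and data processing.

**The conditional law of an answer.** Let $0<w<1$. Given $\xi$, we have $W_w\sim\mathcal N(w\xi,w(1-w)I)$. Given $W_w$, the earlier part of this piece does not depend on $\xi$. By Bayes' rule, the conditional law of $\xi$ at time $j-1+w$ is the law of the step reweighted by
$$\kappa_w(\xi)=\exp\Big(\frac{\langle W_w,\xi\rangle-w\|\xi\|_2^2/2}{1-w}\Big)$$
and normalized. This also holds at $w=0$. The function $\kappa_w$ does not depend on the input.

- For a Gaussian step, the reweighted law is $\mathcal N\big(W_w+(1-w)q(x),(1-w)I\big)$. After an affine change of variables, this is a Gaussian step whose length on every pair has been multiplied by $\sqrt{1-w}$.
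- For a pure step of length $l$ on a pair, the two normalizing constants are within a factor $e^l$ of each other. The reweighted laws therefore form a pure step of length at most $2l$ on that pair.

Define $h_u^{j-1+w}(o)$ as the probability of output $o$ when $\xi$ is drawn from the reweighted law for $x(u)$, and the algorithm then continues on $x(u)$. Let $h_u^J(o)$ be the indicator that the output is $o$.

For every fixed past, this continuation is a composed algorithm in which adjacent tables have cost at most $4b$. Lemma 2.4 and Item 4 of Lemma 2.2 give Item 2.

**Continuity.** By construction, $h_u^v(o)$ is the conditional probability under $P_u$ that the output is $o$, given the path up to time $v$. It is therefore a martingale with the stated endpoints.

On $w\in[0,1)$, the reweighted law is continuous in total variation. For a Gaussian step this follows from the explicit formula. For a pure step it holds because $\kappa_w(\xi)$ is positive and jointly continuous, and $\xi$ lies in $[0,1]$. At $w=1$, the martingale is almost surely left-continuous by Lévy's upward theorem, since $\xi=\lim_{w\uparrow1}W_w$.

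Finally, $\mathcal U$ is finite and connected under adjacency, so by Item 3 all the laws $P_u$ have the same null sets. We discard one null set, after which all the martingales are continuous on every path. ∎

### A.3 Proof of Lemma 3.4

Let $\tau_o$ be the first time at which $h_u^v(o)\ge\theta$, with $\tau_o=\infty$ if there is none. Suppose that $h_u^0(o)\le\theta$. By continuity, the martingale stopped at $\min\{\tau_o,J\}$ equals $\theta$ if $\tau_o<\infty$. Otherwise it equals $0$, since it ends in $\{0,1\}$. Optional stopping gives the first claim.

For the moments we use the classical argument behind Kac's moment formula. For any stopping time $\sigma\le J$, Doob's maximal inequality gives
$$\sum_oP_u[\sigma\le\tau_o<\infty\mid\mathcal F_\sigma]\le\sum_o\frac{h_u^\sigma(o)}\theta=\frac1\theta.$$
Let $V_j$ count the tuples $(o_1,\dots,o_j)$, with repetitions allowed, such that $\tau_{o_1}\le\dots\le\tau_{o_j}<\infty$. Taking $\sigma=0$ gives $\mathbb E_uV_1\le1/\theta$. Conditioning at time $\tau_{o_{j-1}}$ for each $(o_1,\dots,o_{j-1})$ gives $\mathbb E_uV_j\le\mathbb E_uV_{j-1}/\theta$.

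Every tuple of list elements can be sorted by hitting time, so $|L_\theta(u)|^j\le j!\,V_j$. This proves the moment bound. Summing the exponential series gives the last claim. ∎

### A.4 Proof of Lemma 3.1

Write $D=D_\alpha(P\|P')$ and $a_y=(\alpha-1)D_\alpha(P_y\|P'_y)$, so that $e^{(\alpha-1)D}=\mathbb E_y\,e^{a_y}$.

If $\alpha\varepsilon_2\ge\frac12\ln(1/p)$, then $D\le\varepsilon_2\le2\alpha\varepsilon_2^2/\ln(1/p)$, as required.

Otherwise, Item 2 of Lemma 2.2 gives $e^{a_y}\le p^{-1/2}$ and $a_y\le\alpha(\alpha-1)\varepsilon_2^2/2$ for all $y$. On the exceptional set we use $e^{a_y}\le1+a_ye^{a_y}$, and elsewhere we use $a_y\le\alpha(\alpha-1)\varepsilon_1^2/2$. This gives
$$e^{(\alpha-1)D}\le e^{\alpha(\alpha-1)\varepsilon_1^2/2}+\frac{\alpha(\alpha-1)\varepsilon_2^2\sqrt p}2\le\exp\Big(\frac{\alpha(\alpha-1)}2\big(\varepsilon_1^2+\varepsilon_2^2\sqrt p\big)\Big).$$
The lemma follows from $\sqrt p\le2/\ln(1/p)$. ∎

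## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

Split $[m]$ into $s$ groups of equal size. Independently for each block, form $\Gamma(\pi)$ by choosing one uniform element from each group.

For a fixed $S$ with $|S|\le m/20$, the size $|\Gamma(\pi)\cap S|$ is a sum of $s$ independent indicators, and its mean is at most $s/20$. By Hoeffding's inequality, it exceeds $s/6$ with probability at most $\exp(-2(7/60)^2s)\le e^{-s/40}$.

There are at most $e^{t^2\lambda}\le e^{s/80}$ blocks. A union bound over $S$ and over all sets of $m$ blocks bounds the probability of failure by
$$2^m\,e^{sm/80}\,e^{-sm/40}<1.\qquad∎$$

### B.2 Proof of Lemma 4.2

For $S\subset[m]$ with $|S|\le m/20$, call $y$ *clean* if $|\Gamma(\pi)\cap S|\le s/6$ for every block $\pi\ni y$. By Lemma 4.1, the fraction of indices that are not clean is at most $p=tm/N$. If $x$ agrees with $x(u)$ outside $S$ and $y$ is clean, then
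$$g_y(x)=1\qquad\text{and}\qquad\chi_y(\hat u(x))=\chi_y(u).\tag{6}$$

**Accuracy.** If $d_H(x,x(u))\le m/100$, then $g(x)=1$. By (6), the output is correct with probability at least $(1-p)\cdot100/101\ge0.98$.

**Privacy.** Let $x,x'$ be neighbors. The function $g$ has sensitivity at most $100/m$, and each $g_y$ has sensitivity at most $6/s$. If the exponents in Step 2 of Algorithm 2 differ by at most $a$ for every $z$, then the two laws of $z$ satisfy $d_\infty\le2a$.

If $g(x)=g(x')=0$, the two output laws are equal. Otherwise there are a table $u$ and a set $S$, of size at most $m/50+1\le m/20$, such that both $x$ and $x'$ agree with $x(u)$ outside $S$.

For a clean $y$, equation (6) shows that only the factor $g$ can change. The laws of $z$ then satisfy $d_\infty\le\varepsilon_1$, where $\varepsilon_1=200\varepsilon/m$.

Now let $y$ be arbitrary. If $g_y(x)=g_y(x')=0$, the laws of $z$ are equal. Otherwise, on one of the two datasets, every block $\pi\ni y$ has $e_\pi<s/3$. Since $s/3+1\le s/2$, each such block has the same strict majority on both datasets. Hence $\chi_y(\hat u(x))=\chi_y(\hat u(x'))$, and the exponents differ by at most $\varepsilon(100/m+6/s)$. The laws of $z$ thus satisfy $d_\infty\le\varepsilon_2$, where $\varepsilon_2=212\varepsilon/s$.

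For large $t$ we have $\varepsilon\le2\lambda$, $m^2\ge s^2t\lambda$ and $\ln(1/p)\ge t\lambda/2$. By Lemma 3.1, the zCDP parameter is
$$O\Big(\frac{\lambda^2}{m^2}+\frac{\lambda^2}{s^2\,t\lambda}\Big)=O\Big(\frac\lambda{ts^2}\Big).\qquad∎$$

### B.3 Proof of Corollary 4.4

**The zCDP learner.** Given $10m$ samples, form a dataset in $\mathcal X^m$ as follows. Record $i$ is taken from the first sample with index $i$, and is zero if there is no such sample. Run Algorithm 2 on this dataset.

Changing one sample changes at most two records. By Item 3 of Lemma 2.2, the learner is $4\rho_t$-zCDP, and $4\rho_t\le\rho$. The expected number of missing indices is at most $e^{-10}m$, so at most $m/100$ are missing with probability at least $0.99$. By Lemma 4.2, the learner is correct with probability at least $0.97$.

**Composed learners.** A learner can ignore samples, so it suffices to rule out $n=\lfloor c\,m\sqrt t\rfloor$ for a small constant $c$. By a Chernoff bound, with probability at least $1-me^{-n/(3m)}\ge0.99$, every index occurs at most $2n/m$ times.

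Fix any such sequence of indices, whose law does not depend on $u$. The sample is then a function of $u$, and adjacent tables give samples at distance at most $2sn/m\le2cs\sqrt t$. By (1),
$$\rho\,(2cs\sqrt t)^2=O(c^2\lambda),$$
which is at most $\lambda/1000$ if $c$ is small enough. By Theorem 3.2, the success probability for a uniform $u$ is at most $1/4+0.01<2/3$. Finally, (1) gives $n=\Theta(\rho^{-3/5}\ln^{9/10}(1/\rho))$. ∎

## C Proofs of Section 5

### C.1 Proof of Lemma 5.3

For $a\in\{-1,1\}$, call a set $A\subset[n]$ *$a$-stable for $x$* if $f(x_I)=a$ for all $I\subset A$ of size $n-r$. Every set of size $n-r-1$ is vacuously $a$-stable. Let $H_a(x)$ be the largest size of an $a$-stable set, and define $q_{f,r}=(H_1-H_{-1})/2$.

If $x$ and $x'$ differ only in record $i$, and $A$ is $a$-stable for $x$, then $A\setminus\{i\}$ is $a$-stable for $x'$. Hence $H_a$ has sensitivity at most 1, and so does $q_{f,r}$. If $f(x_I)=a$ for all $I$ of size $n-r$, then $H_a(x)=n$ and $H_{-a}(x)=n-r-1$. ∎

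### C.2 Proof of Theorem 5.1

Fix the input $x$. For $0\le r\le n$, define
$$\Delta_r(z)=\max_{|I|=n-r}\Big|\ln\frac{p_{x_I}(z)}{p_x(z)}\Big|,\qquad\mu_r=\mathbb E_{z\sim M(x)}\,e^{\Delta_r(z)}.$$

**Claim C.1.** $\mu_r\le e^{\psi(r)}$.

*Proof.* The case $r=0$ is immediate, so let $r\ge1$ and $\alpha>1$. By Item 3 of Lemma 2.2, each of $(p_{x_I}/p_x)^{\alpha}$ and $(p_x/p_{x_I})^{\alpha}$ has mean at most $e^{\alpha(\alpha+1)\rho r^2}$ under $M(x)$. There are at most $2n^r\le n^{2r}$ such terms, and their sum is at least $e^{\alpha\Delta_r}$. Jensen's inequality gives
$$\ln\mu_r\le\frac{2r\ln n}\alpha+(\alpha+1)\rho r^2.$$
Taking $\alpha=1+\sqrt{2\ln n/(\rho r)}$ bounds the right side by $2\rho r^2+2\sqrt{2\rho r^3\ln n}\le\psi(r)$. ∎

**Few indices threaten the winner.** Let $i^*$ be the winner of $\mathbb N$ on $x$. Call $i\ne i^*$ an *$r$-threat* if
$$\tau_i(x)\le\tau_{i^*}(x)\exp\big(\Delta_r(Z_i)+\Delta_r(Z_{i^*})\big).$$
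Any other $i\ne i^*$ loses to $i^*$ on every $x_I$ with $|I|=n-r$.

By Lemma 5.2, the time $\tau_{i^*}(x)$ is a standard exponential variable, independent of $Z_{i^*}\sim M(x)$. Given these two variables, the other points form the same Poisson process restricted to times above $\tau_{i^*}(x)$. The expected number of $r$-threats is therefore
$$\mathbb E\Big[\tau_{i^*}(x)\big(e^{\Delta_r(Z_{i^*})}\mu_r-1\big)\Big]=\mu_r^2-1\le e^{2\psi(r)}-1.$$

**Accuracy.** Let $S_k^*$ be the set of indices whose first $k-1$ signs agree with those of $i^*$. The signs are independent of the points. The probability that some $S_k^*$, $k\le K$, contains an $r_k$-threat is thus at most
$$\sum_{k\ge1}2^{1-k}\big(e^{\gamma k/50}-1\big)\le\frac\gamma{50}\sum_{k\ge1}k\,2^{1-k}e^{k/100}\le\frac\gamma{10}.$$
The noise in query $k$ has absolute value at least $(r_k+1)/2$ with probability at most $\gamma/(4k^2)$. These probabilities sum to less than $\gamma/2$.

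Suppose that none of these events occurs. We show by induction that $S_k=S_k^*$, which holds for $k=1$. If it holds for some $k<K$, then $i^*$ is the winner of $S_k$ on every $x_I$ with $|I|=n-r_k$. By Lemma 5.3, the query has value $\ell_{i^*,k}(r_k+1)/2$. The noise does not change its sign, so $S_{k+1}=S^*_{k+1}$.

Since $r_K=n$, the index $i^*$ is also the winner of $S_K$ on $x_\emptyset=(*,\dots,*)$. The output therefore equals $Z_{i^*}$ with probability at least $1-\gamma$. As $Z_{i^*}\sim M(x)$, Algorithm 3 $\gamma$-simulates $M$.

**Budget.** For $k<K$ we have $\psi(r_k+1)>\gamma k/100$. One of the two terms of $\psi(r_k+1)$ must exceed $\gamma k/200$, so
$$\frac1{(r_k+1)^2}\le\frac{C\rho}{\gamma k}+C\Big(\frac{\rho\ln n}{\gamma^2k^2}\Big)^{2/3}.$$
The budget is at most
$$\sum_{k<K}\frac1{2\sigma_k^2}=\sum_{k<K}\frac{4\ln(8k^2/\gamma)}{(r_k+1)^2}.$$
Since $\psi(n)\le5n^2$, we have $K=O(n^2/\gamma)$. Consequently,
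$$\sum_{k<K}\frac{\ln(8k^2/\gamma)}k=O\Big(\ln^2\frac n\gamma\Big)\qquad\text{and}\qquad\sum_{k\ge1}\frac{\ln(8k^2/\gamma)}{k^{4/3}}=O\Big(\ln\frac1\gamma\Big).$$
Substituting these two sums gives the stated budget. ∎
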